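\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1.2in]{geometry}

\newcommand\polylog{\mathop{\textup{polylog}}}
\newcommand\F{\mathbb{F}}
\newcommand\Z{\mathbb{Z}}
\newcommand\K{\mathcal{K}}
\newcommand\calS{\mathcal{S}}
\spnewtheorem{open}{Open problem}{\bfseries}{\itshape}
\spnewtheorem{problem2}{Problem}{\bfseries}{}

\title{Circuits with $o(n^2)$ Gates for Edit Distance and Sequence Alignment on FPGA-based Accelerators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Sequence alignment is a standard application of FPGAs. The usual circuits for it spend at least one gate per cell of the dynamic programming table, and the Four Russians speedup does not help because it relies on random access to memory. In this paper, we show that fewer gates than cells suffice. For every fixed $\varepsilon>0$, the edit distance and the length of a longest common subsequence of two strings of $n$ symbols, each of $\mathcal{O}(\log n)$ bits, are computed exactly by boolean circuits of fan-in two with $\mathcal{O}(n^2/\log^{1-\varepsilon} n)$ gates. The same holds for the Needleman--Wunsch score with a fixed alphabet, fixed integer scores and linear gap costs. The circuits are synchronous, have polylogarithmic depth and can be generated in polynomial time. As a consequence, on long strings over a fixed alphabet, an accelerator in the PCRAM model with $G$ gates and enough pins processes $\Omega(G\log^{1-\varepsilon}G)$ cells per step, provided that $G$ is large compared with the square of the word size.
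\end{abstract}

\section{Introduction}
A hardware accelerator for a dynamic program usually consists of many copies of a small circuit which evaluates one cell of the table. Hora, Kon\v{c}ick\'y and T\v{e}tek \cite{HKT} analysed this design in their PCRAM model, which combines a word-RAM with an FPGA of $G$ gates and $I$ pins. Their examples are edit distance, longest common subsequence (LCS), shortest common supersequence and the Needleman--Wunsch algorithm. However it is scheduled, such a design evaluates $\mathcal{O}(G)$ cells per step, and unrolling it gives a circuit with $\Theta(n^2)$ gates for strings of length $n$.

We ask whether this is the limit of what gates can do. For all four examples, with the restrictions on scores stated below, the answer is no. Almost a logarithmic factor can be saved, even by the synchronous circuits which the PCRAM model requires.

\subsection{Previous work}
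The quadratic dynamic programs are due to Needleman and Wunsch \cite{NW} and Wagner and Fischer \cite{WF}. The systolic array of Lipton and Lopresti \cite{LL} keeps $\mathcal{O}(1)$ bits per cell, which gives circuits of size $\mathcal{O}(n^2)$ for a fixed alphabet. Apostolico et al.\ \cite{AALM} obtained polylogarithmic parallel time with nearly quadratic work. To our knowledge, no circuits of size $o(n^2)$ were known, even for binary strings and without any requirement on depth or synchrony.

On a RAM, Masek and Paterson \cite{MP} apply the Four Russians method. They cut the table into blocks of side $\Theta(\log n)$ and look up each block in a precomputed table. For a fixed alphabet, this takes time $\mathcal{O}(n^2/\log n)$ with logarithmic cost and $\mathcal{O}(n^2/\log^2 n)$ on the word-RAM. See \cite{Gra} for large alphabets and \cite{Mye} for bit-parallel algorithms. A circuit has no random access. When the lookups are served by a sorting network, each one moves $\Theta(\log n)$ bits through $\Omega(\log n)$ layers, which cancels the whole gain. On the other hand, time $n^{2-\Omega(1)}$ would refute the Strong Exponential Time Hypothesis \cite{BI}, and saving arbitrarily large powers of $\log n$ would imply new circuit lower bounds \cite{AHVW}.

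We build on three lines of work.
\begin{itemize}
\item Tiskin \cite{Tis1,Tis2} showed that the effect of an $\ell\times\ell$ block on its border can be described by $\mathcal{O}(\ell\log\ell)$ bits, and that such descriptions can be composed in nearly linear time. A parallel version is in \cite{CHS}. Section~\ref{section:kernels} reproves these known facts in the form we need.
\item Brockett and Dobkin \cite{BD} and Coppersmith \cite{Cop} showed that thin matrices can be multiplied with few multiplications per output entry; see \cite{Thin,AV} for recent developments. Coppersmith's algorithm uses polylogarithmically many operations per entry in total \cite{Wil}. We need less than one logarithm, counting also additions and the identity gates used for synchronization.
\item Set systems with low rank in one characteristic and orthogonality in another go back to \cite{FW,Alon,LS}. The idea of using them to save operations on large arrays comes from the recent $o(n\log n)$ algorithms for Fourier transforms and integer multiplication \cite{OA1,OA2}. Section~\ref{section:ridge} uses this idea, but none of their theorems.
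\end{itemize}

\subsection{Our contributions}
Our main result is a family of synchronous circuits of size $\mathcal{O}(n^2/\log^{1-\varepsilon}n)$ and depth $\polylog n$ for sequence alignment (Theorem~\ref{th:main}). It covers edit distance and the lengths of an LCS and a shortest common supersequence over alphabets of polynomial size. It also covers the Needleman--Wunsch score with a fixed alphabet, fixed integer scores and linear gap costs. A fixed wiring thus comes within a factor of $\log^\varepsilon n$ of the logarithmic-cost bound of Masek and Paterson.

For a fixed alphabet, this gives a PCRAM algorithm running in time $\mathcal{O}(n^2/k+\polylog k)$ for $k=\min(G\log^{1-\varepsilon}G,\,I^2)$, provided that $cw^2\le k\le n^2$ (Theorem~\ref{th:pcram}). Here $w$ is the word size and $c$ is a constant. The speedup obtained in \cite{HKT} for a more general class of dynamic programs is at most $\min(G,I/w)$. In Section~\ref{section:limits}, we show that raising the exponent $1-\varepsilon$ above $1$ in the circuits used by our algorithm would improve on Masek and Paterson on the word-RAM.

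The circuit first computes the descriptions of all blocks of side slightly below $\log n$, and then merges them. A description depends only on one piece of each string. Computing one bit of every description is therefore a product of two thin matrices, and we have to perform it with far fewer than $\log n$ gates per entry. In Section~\ref{section:product}, we write such a product as one multiplication per entry plus a sum of arrays, each of which ignores one coordinate. Adding these arrays one by one would again lose the logarithm. In Section~\ref{section:ridge}, we add $D$ of them with about $D^\varepsilon$ operations per entry. The constants are very large, and we make no claim of practicality.

\section{Preliminaries}
Logarithms are binary and $[Q]=\{0,\dots,Q-1\}$. Hidden constants may depend on $\varepsilon$ and on the scoring scheme. All our constructions are explicit and take time polynomial in the size of the circuit.

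\subsection{Boolean Circuits}
Circuits have gates $\vee,\wedge,\neg,\mathrm{id}$ of fan-in at most two and arbitrary fan-out. Following \cite{HKT}, a circuit is \emph{synchronous} if all paths from the inputs to any given gate have equal length and all outputs have equal depth. Identity gates count towards the size. Synchronous circuits connected in series form a synchronous circuit. We use two standard facts.

\begin{lemma}\label{lem:sync}
A circuit of depth $d\ge1$ with at most $s$ gates and inputs has an equivalent synchronous circuit of size $\mathcal{O}(sd)$ and depth $\mathcal{O}(d)$.
\end{lemma}
\begin{proof}
Attach a chain of identity gates to each node. Every gate takes its operands from the level just below its own, and the outputs are taken from a common last level. \qed
\end{proof}

\begin{lemma}\label{lem:pram}
A CREW PRAM algorithm with $\mathcal{O}(\log p)$-bit words, $p\polylog p$ processors and memory cells, and $\polylog p$ steps can be simulated by a synchronous circuit of size $p\polylog p$ and depth $\polylog p$.
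\end{lemma}
\begin{proof}
In each step, sort the memory cells together with the requests by address using a bitonic sorter \cite{Bat}. Serve the requests by a parallel prefix computation and sort back. Finally, apply Lemma~\ref{lem:sync}. \qed
\end{proof}

We also use \emph{arithmetic circuits} over $\Z_m$, where $m\ge3$ is always odd. They have constants and binary gates $+,-,\times$. Each such gate can be replaced by $\mathcal{O}(\log^2m)$ boolean gates.

\subsection{Sequence Alignment}
Let $W\ge1$ be a constant integer. A \emph{scoring scheme} gives a score $\sigma(a,b)\in\{0,\dots,W\}$ to every pair of symbols. We consider two kinds. In a \emph{fixed} scheme, the alphabet has constant size and $\sigma$ is arbitrary. In an \emph{equality} scheme, symbols are integers of $\mathcal{O}(\log n)$ bits and $\sigma(a,b)$ depends only on whether $a=b$. In both cases we add a symbol $\bot$ which scores $0$ against everything.

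\begin{problem2}[Alignment score]\label{problem:align}
\strut\\
\emph{Input:} strings $x,y$ of length $n$\\
\emph{Output:} $H(n,n)$, where $H(i,0)=H(0,j)=0$ and
\[H(i,j)=\max\{H(i-1,j),\ H(i,j-1),\ H(i-1,j-1)+\sigma(x_i,y_j)\}.\]
\end{problem2}

Appending $\bot$ to a string does not change the score. Strings of different lengths are therefore covered, and we may round $n$ up.

Write $H$ for the score. If matches score $1$ and mismatches $0$, then $H$ is the length of an LCS and $|x|+|y|-H$ is the length of a shortest common supersequence. If matches score $2$ and mismatches $1$, then $|x|+|y|-H$ is the edit distance. The Needleman--Wunsch score with integer substitution scores $s(a,b)$ and integer score $g$ per gap symbol is $g(|x|+|y|)+H$ for $\sigma=\max(0,s-2g)$.

\section{Model of Computation}
We recall the PCRAM model of \cite{HKT}, which is needed only in Section~\ref{section:pcram}. A word-RAM is attached to a collection of synchronous circuits with at most $G$ gates and $I$ input and output nodes in total. The circuits are generated beforehand in polynomial time, and this time is not counted.

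In one step, the RAM can start a circuit on a contiguous, word-aligned block of memory. The result is written to a specified address after a number of steps equal to the depth of the circuit. Further calls can be started in the meantime. The RAM can also copy $\mathcal{O}(I)$ contiguous bits in constant time. We assume that the word size $w\ge\log n$ is a power of two, and that strings over a fixed alphabet are packed with $\mathcal{O}(1)$ bits per symbol.

\section{Algorithmic Results}

\subsection{Ridge sums}\label{section:ridge}
In this section and the next, $Q=2^\kappa$ and we identify $[Q]$ with $\F_2^\kappa$. Arrays have entries in $\Z_m$.

\begin{problem2}[Ridge sum]\label{problem:ridge}
\strut\\
\emph{Input:} $D$ arrays indexed by $\Omega=[Q]^D\times Y$, where the $i$-th array does not depend on the $i$-th coordinate and is given by a table of $|\Omega|/Q$ values\\
\emph{Output:} all $|\Omega|$ entries of their sum
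\end{problem2}

The obvious circuit uses $D-1$ additions per entry. We instead permute the arrays so that the directions in which they are constant lie in a space of small dimension. There, a short Walsh--Hadamard transform adds them all at once. The following set system allows us to undo the permutations cheaply.

\begin{lemma}\label{lem:sets}
For every $0<\varepsilon<1$ there are integers $d,h,r\ge2$, a set $\calS\subseteq\F_2^d$ whose size $\nu$ is a power of two, and matrices $P\in\Z[\frac12]^{\calS\times r}$ and $P'\in\Z[\frac12]^{r\times\calS}$ such that, for $M=PP'$:
\begin{enumerate}
\item $hr\le\nu$ and $2d\le h^\varepsilon$;
\item $s\cdot s=1$ and $M(s,s)=1$ for all $s\in\calS$;
\item $M(t,s)=0$ for all distinct $s,t\in\calS$ with $t\cdot s=1$.
\end{enumerate}
The dot products are taken over $\F_2$.
\end{lemma}
\begin{proof}
Let $d=8a$ for a large integer $a$. Consider the subsets of $[d]$ of size $2a+1$, identified with their characteristic vectors. Put $\psi(x)=\binom{(x-1)/2}{a}$ and $M(t,s)=\psi(|t\cap s|)$. Since $\psi(2a+1)=1$ and $\psi$ vanishes at $1,3,\dots,2a-1$, properties 2 and 3 hold.

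The polynomial $\psi$ has degree $a$. It maps integers to $\Z[\frac12]$, because the power series of $(1+z)^{\pm1/2}$ have coefficients in $\Z[\frac12]$. Newton's formula therefore gives $\psi(x)=\sum_{j\le a}c_j\binom xj$ with $c_j\in\Z[\frac12]$. Hence
\[M(t,s)=\sum_{J\subseteq[d],\ |J|\le a}c_{|J|}\,[J\subseteq t]\,[J\subseteq s],\]
which is a factorization with $r=\sum_{j\le a}\binom dj$.

For $j\le2a$ we have $\binom d{j+1}\ge2\binom dj$. Thus $r\le2\binom da$ and $\binom d{2a+1}\ge2^ar$. Let $\calS$ consist of at least half of the sets, with $\nu$ a power of two, and let $h=2^{a-1}$. Then $hr\le\nu$, and $2d=16a\le h^\varepsilon$ for large $a$. \qed
\end{proof}

\begin{theorem}\label{th:ridge}
For every $0<\varepsilon<1$ there is a constant $c$ with the following property. If $D\ge2$, $Q\ge D^c$ and $|Y|\ge Q^{cD}$ is a power of two, then the ridge sum is computed by an arithmetic circuit of size $\mathcal{O}(\kappa D^\varepsilon|\Omega|)$ and depth $\mathcal{O}(\kappa D^\varepsilon)$.
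\end{theorem}
\begin{proof}
Fix the objects from Lemma~\ref{lem:sets}. They have constant size and satisfy $d\le h\le\nu$. As $m$ is odd, the matrices can be reduced modulo $m$.

We prove a more general claim by induction. A \emph{direction} in a vector space over $\F_2$ is a subspace $E$ of dimension $\kappa$. A \emph{ridge along $E$} is an array which is constant on the cosets of $E$. It is given by a table with one value per coset. An \emph{instance of type $(k,\delta,f)$} consists of a space $X$ of dimension $\delta$, a list of $f\ge1$ directions in $X$, and a space $Y$. For every $i\le h^k$ and every $E$ in the list, its input contains one ridge on $\Omega=X^{h^k}\times Y$ along the copy of $E$ in the $i$-th factor. We claim that if
\begin{equation}\label{eq:admissible}
f\nu^k\le Q\qquad\text{and}\qquad\dim Y\ge\delta h^k+k\log\nu,
\end{equation}
then the sum of the ridges can be computed with $\mathcal{O}((2d)^k\delta)$ gates per entry in depth $\mathcal{O}(d^k\delta)$.

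\medskip\noindent\emph{Base case.}
Let $k=0$. We use the Walsh--Hadamard transform along $X$. The transform of a ridge along $E$ vanishes outside $E^\perp\times Y$. On this set, it equals $Q$ times the transform of the table along $X/E$. It therefore costs $\mathcal{O}(\delta|\Omega|/Q)$ gates. We transform all $f\le Q$ ridges, add the results on their supports with at most $f|\Omega|/Q$ additions, and apply one inverse transform. This takes $\mathcal{O}(\delta)$ gates per entry. The depth is $\mathcal{O}(\delta)$, as $\log f\le\kappa\le\delta$.

\medskip\noindent\emph{Induction step.}
Let $k\ge1$ and $X'=X^{h^{k-1}}$. By \eqref{eq:admissible}, we can write $Y=\F_2^{\log\nu}\times(X')^d\times Y'$. We label the elements of the first factor by $\calS$ in any way. Then
\[\Omega=\calS\times\Omega',\qquad\Omega'=(X')^h\times(X')^d\times Y'.\]
We write points of $\Omega'$ as $(u_1,\dots,u_h,z,y)$. Let $F_g$ be the sum of the input ridges whose direction lies in the factor of $u_g$. Let $F_{g,s}$ be its restriction to the label $s$, regarded as an array on $\Omega'$. We need $\sum_gF_{g,t}$ for every $t\in\calS$.

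For $s\in\calS$, $z\in(X')^d$ and $x\in X'$, put $s\cdot z=\sum_is_iz_i\in X'$ and $s\otimes x=(s_1x,\dots,s_dx)$. Let $\varphi_{g,s}$ be the linear map of $\Omega'$ which acts by
\[(u_g,z)\longmapsto\big(s\cdot z,\ \ z+s\otimes(u_g+s\cdot z)\big)\]
and keeps the other coordinates. Since $s\cdot s=1$, it exchanges $u_g$ with $s\cdot z$ and is an involution. In the coordinates $(u_g,z)$ we have
\begin{equation}\label{eq:move}
\varphi_{g,s}(x,0)=(0,s\otimes x),\qquad\quad\varphi_{g,t}(0,s\otimes x)=(0,s\otimes x)\ \text{ if }t\cdot s=0.
\end{equation}
For $g\le h$, $j\le r$ and $t\in\calS$, define the following arrays on $\Omega'$:
\[R_{g,j}=\sum_{s}P'(j,s)\,F_{g,s}\circ\varphi_{g,s},\qquad
C_t=\sum_g\ \sum_{s:\ t\cdot s=0}M(t,s)\,F_{g,s}\circ\varphi_{g,s}\circ\varphi_{g,t}.\]
Then $\sum_jP(t,j)\,R_{g,j}\circ\varphi_{g,t}=\sum_sM(t,s)\,F_{g,s}\circ\varphi_{g,s}\circ\varphi_{g,t}$. The term with $s=t$ is $F_{g,t}$, and the other terms with $t\cdot s=1$ vanish. Therefore
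\begin{equation}\label{eq:combine}
\sum_gF_{g,t}=\sum_{g,j}P(t,j)\,R_{g,j}\circ\varphi_{g,t}\ -\ C_t.
\end{equation}

Consider a ridge along a direction $E$ in the factor of $u_g$. By \eqref{eq:move}, composing it with $\varphi_{g,s}$ gives a ridge along $s\otimes E$ in the factor of $z$. Composing further with $\varphi_{g,t}$, where $t\cdot s=0$, keeps this direction. Now regroup the factor of $z$ as $(X^d)^{h^{k-1}}$. We see that each $R_{g,j}$ and each $C_t$ is the sum of an instance of type $(k-1,d\delta,\nu f)$ on $\Omega'$. Its list consists of the directions $s\otimes E\subseteq X^d$. The role of $Y$ is played by $(X')^h\times Y'$, whose dimension is at least $\dim Y-\log\nu$. As $d\le h$, these instances satisfy \eqref{eq:admissible}.

The circuit works in three phases. In the \emph{first phase}, it prepares the inputs of the $hr+\nu\le2\nu$ smaller instances. Each instance has $\nu fh^{k-1}$ tables of $|\Omega|/(\nu Q)$ values, and each value is a linear combination of at most $h$ input values. This costs $\mathcal{O}(\nu fh^k|\Omega|/Q)=\mathcal{O}(|\Omega|)$ gates. In the \emph{second phase}, it solves the smaller instances, which have at most $2|\Omega|$ entries in total. In the \emph{third phase}, it evaluates \eqref{eq:combine} with $\mathcal{O}(1)$ gates per entry. The maps $\varphi_{g,s}$ only determine the wiring.

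Thus each level of the induction at most doubles the cost per entry, adds $\mathcal{O}(1)$ to the cost per entry and to the depth, and multiplies $\delta$ by $d$. The claim follows.

\medskip
To obtain the theorem, let $k=\lceil\log_hD\rceil$, so that $h^k<hD$. Take $h^k-D$ further coordinates from $Y$ and give them zero arrays. This is an instance of type $(k,\kappa,1)$. For large $c$ we have $\nu^k\le D^c\le Q$ and $\log|Y|\ge2\kappa hD+\kappa$, which gives \eqref{eq:admissible}. Finally, $(2d)^k\le h^{\varepsilon k}=\mathcal{O}(D^\varepsilon)$. \qed
\end{proof}

\subsection{Thin matrix products}\label{section:product}

\begin{problem2}[Thin product]\label{problem:product}
\strut\\
\emph{Input:} a $K\times2^N$ matrix $U$ and a $2^N\times K$ matrix $V$ over $\Z_m$\\
\emph{Output:} the matrix $UV$
\end{problem2}

We first show that, up to a ridge sum, one multiplication per entry suffices.

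\begin{lemma}\label{lem:identity}
Let $D=(2\kappa+1)N$. Consider products $UV$ with inner dimension $2^N$, rows indexed by $[Q]^{\kappa N}$ and columns indexed by $[Q]^{(\kappa+1)N}$. The entries of $UV$ can be arranged into an array $Z$ on $[Q]^D$ so that:
\begin{enumerate}
\item every coordinate of $u\in[Q]^D$ is a digit of the row or column index of the entry $Z(u)$;
\item there are forms $A(u)$ and $B(u)$, signed sums of $Q^N$ entries of $U$ and of $V$ respectively, such that $Z(u)-A(u)B(u)$ is a sum of $D$ arrays, the $i$-th of which does not depend on $u_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let first $N=1$. Write $u=(t,\xi)$, where $t\in\{0,1\}^\kappa=[Q]$ and $\xi$ has coordinates $\xi_{j,0},\xi_{j,1}\in[Q]$ for $1\le j\le\kappa$. Put
\[\mathrm{row}(t,\xi)=(\xi_{j,t_j})_{j\le\kappa},\qquad\mathrm{col}(t,\xi)=\big(t,(\xi_{j,1-t_j})_{j\le\kappa}\big).\]
This is a bijection onto the positions of $UV$, and it has property 1. For $s\in\{0,1\}^\kappa$ and $a\in\{0,1\}$, let $U_{s,a}=U[\mathrm{row}(s,\xi),a]$ and $V_{s,a}=V[a,\mathrm{col}(s,\xi)]$. These are functions of $\xi$, and $Z(t,\xi)=U_{t,0}V_{t,0}+U_{t,1}V_{t,1}$. Define
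\[A(t,\xi)=U_{t,0}+\sum_{s\ne t}U_{s,1},\qquad B(t,\xi)=V_{t,0}-\sum_{s\ne t}V_{s,1}.\]
Expanding the product gives
\[Z-AB=\sum_sU_{s,1}V_{s,1}+\big(\text{terms }\pm U_{s,a}V_{s',a'}\text{ with }s\ne s'\big).\]
The first sum does not depend on $t$. For any other term, choose $j$ with $s_j\ne s'_j$. Of the two coordinates $\xi_{j,0},\xi_{j,1}$, both factors use only $\xi_{j,s_j}$. The term therefore does not depend on $\xi_{j,1-s_j}$. Grouping the terms by the unused coordinate proves property 2.

For general $N$, we take tensor powers. Let $\mathcal Z$ and $\Pi$ be the linear maps which send $U\otimes V$ to the arrays $Z$ and $AB$ above. Then $\mathcal Z^{\otimes N}$ is the matrix product of the required format, arranged with property 1. The map $\Pi^{\otimes N}$ is the pointwise product of the forms $A^{\otimes N}$ and $B^{\otimes N}$, which have $Q^N$ terms each. Moreover,
\[\mathcal Z^{\otimes N}-\Pi^{\otimes N}=\sum_{e=1}^N\mathcal Z^{\otimes(e-1)}\otimes(\mathcal Z-\Pi)\otimes\Pi^{\otimes(N-e)}.\]
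We have written $\mathcal Z-\Pi$ as a sum of $2\kappa+1$ linear maps, each producing arrays independent of one coordinate. Tensoring with other maps preserves this independence. \qed
\end{proof}

\begin{theorem}\label{th:product}
For every $\varepsilon>0$ there is a constant $C$ with the following property. If $N\ge2$, $m\ge3$ is odd and $K$ is a power of two with $\log K\ge CN\log^2N$, then the thin product is computed by a synchronous boolean circuit of size $\mathcal{O}(K^2N^\varepsilon\log^4m)$ and depth $(N\log m)^{\mathcal{O}(1)}$.
\end{theorem}
\begin{proof}
Assume $\varepsilon<1$. Apply Theorem~\ref{th:ridge} with exponent $\eta=\varepsilon/3$, and let $c\ge4$ be its constant. Choose the least $\kappa\ge1$ such that $Q=2^\kappa\ge D^c$ for $D=(2\kappa+1)N$. Then $\kappa=\mathcal{O}(\log N)$. Put $L=Q^D$. Since $\log L=\mathcal{O}(N\log^2N)$, we may assume $K\ge L^{c+4}$.

We describe a recursive arithmetic circuit which computes a $K_1\times K_2$ submatrix of $UV$. Each recursive call divides one side by $Q$. At depth $N$, we stop and compute each entry from the definition. Thus $K_1$ and $K_2$ are always powers of two and at least $L^{c+3}$.

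Cut the submatrix into pieces of the format from Lemma~\ref{lem:identity}, and let $Y$ be the set of pieces. Its size is a power of two and at least $L^c=Q^{cD}$. The submatrix becomes an array $Z$ on $\Omega=[Q]^D\times Y$. Put $e=Z-AB$. Let $\rho_i$ be the operator which substitutes $0$ for the $i$-th coordinate. These operators commute, and $1-\rho_i$ annihilates every array independent of the $i$-th coordinate. Lemma~\ref{lem:identity} therefore gives $\prod_i(1-\rho_i)\,e=0$. By telescoping,
\begin{equation}\label{eq:interpolate}
Z=AB+\sum_{i=1}^De_i,\qquad\text{where}\quad e_i=\prod_{j<i}(1-\rho_j)\,\rho_i\,e.
\end{equation}
The array $e_i$ does not depend on the $i$-th coordinate. The circuit has four phases.

In the \emph{first phase}, we compute the forms $A$ and $B$. The forms $A$ are shared by all pieces with the same rows, and the forms $B$ by all pieces with the same columns. The cost is $\mathcal{O}((K_1+K_2)L^2)=\mathcal{O}(|\Omega|/Q)$ and the depth is $\mathcal{O}(\kappa N)$.

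In the \emph{second phase}, we compute $Z$ at all points with a zero among the first $D$ coordinates. By property 1, these entries lie in $D$ submatrices, each obtained by fixing one digit of the row or column index to zero. Each has $|\Omega|/Q$ entries, and we compute them recursively.

In the \emph{third phase}, we evaluate $e=Z-AB$ at these points, which gives the table of every $\rho_ie$. At most $D$ rounds of subtractions turn it into the table of $e_i$. The total cost is $\mathcal{O}(D^2|\Omega|/Q)$ and the depth is $\mathcal{O}(D)$.

In the \emph{fourth phase}, we evaluate \eqref{eq:interpolate} using Theorem~\ref{th:ridge}. The cost is $\mathcal{O}(\kappa D^\eta|\Omega|)$ and the depth is $\mathcal{O}(\kappa D^\eta)$.

\medskip
We split the whole circuit into two parts and synchronize them separately. The second part is the fourth phase of the top-level call. The first part is everything that precedes it.

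The calls at depth $j$ have $K^2(D/Q)^j$ entries in total. Apart from its recursive calls, a call at depth $j<N$ uses $\mathcal{O}(D)$ gates per entry and depth $\mathcal{O}(D)$. The calls at depth $N$ use $\mathcal{O}(K^2(2D/Q)^N)$ gates in total and depth $\mathcal{O}(N)$. So the first part has $\mathcal{O}(K^2D^2/Q)$ gates and inputs, and depth $\mathcal{O}(ND)=\mathcal{O}(D^2)$. The product of these two bounds is $\mathcal{O}(K^2)$, since $Q\ge D^4$. For the second part, the corresponding product is $\mathcal{O}(K^2\kappa^2D^{2\eta})=\mathcal{O}(K^2N^\varepsilon)$.

Replacing the arithmetic gates by boolean ones multiplies both size and depth by $\mathcal{O}(\log^2m)$. We apply Lemma~\ref{lem:sync} to each part and connect the parts in series. \qed
\end{proof}

\subsection{Kernels of blocks}\label{section:kernels}
This section follows the ideas of Tiskin \cite{Tis1,Tis2}. We work with $\Phi(i,j)=W(i+j)-2H(i,j)$, which satisfies
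\begin{equation}\label{eq:phi}
\Phi(i,j)=\min\big\{\Phi(i-1,j-1)+2W-2\sigma(x_i,y_j),\ \ \Phi(i,j-1)+W,\ \ \Phi(i-1,j)+W\big\}.
\end{equation}

An integer vector $(v_0,\dots,v_p)$ is \emph{smooth} if neighbouring entries differ by at most $W$. A matrix is smooth if all its rows and columns are. A matrix $\K$ is \emph{Monge} if $\K(i+1,k)-\K(i,k)$ is nonincreasing in $k$ for every $i$. We write $(\K_1\star\K_2)(i,k)=\min_j(\K_1(i,j)+\K_2(j,k))$.

An \emph{update} at position $0<a<p$ with integer cost $c\ge0$ is the operation
\[v_a\leftarrow\min\{v_a+c,\ v_{a-1}+W,\ v_{a+1}+W\}.\]
Let $\lambda_i$ be the vector with entries $\lambda_i(k)=W|i-k|$. The \emph{kernel} of a sequence of updates $T$ is the matrix $\K_T(i,k)=(T\lambda_i)_k$ for $0\le i,k\le p$.

\begin{lemma}\label{lem:kernel}
Every kernel is smooth and Monge. For smooth $v$, the vector $Tv$ is smooth and $(Tv)_k=\min_i(v_i+\K_T(i,k))$. In particular, the kernel of $T$ followed by $T'$ is $\K_T\star\K_{T'}$.
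\end{lemma}
\begin{proof}
On a smooth vector, an update does not decrease $v_a$, and the new value is at most $v_{a\pm1}+W$. So smoothness is preserved, and the rows of $\K_T$ are smooth. Updates commute with adding a constant and with coordinatewise minima. A smooth $v$ equals $\min_i(v_i+\lambda_i)$, which gives the formula.

The vector $\lambda_{i+1}-\lambda_i$ is nonincreasing and has entries in $[-W,W]$. Suppose that the same update is applied to two vectors with a nonincreasing difference $\Delta$. The new value of $\Delta_a$ lies between the minimum and the maximum of $\Delta_{a-1},\Delta_a,\Delta_{a+1}$, that is, in $[\Delta_{a+1},\Delta_{a-1}]$. Hence $T\lambda_{i+1}-T\lambda_i$ is also nonincreasing with entries in $[-W,W]$. So $\K_T$ is Monge and has smooth columns. \qed
\end{proof}

Consider an $\ell\times\ell$ block of the table, with local coordinates $0\le i,j\le\ell$. Place the value at $(i,j)$ at position $\ell+j-i$. The left and top borders then form a vector $(v_0,\dots,v_{2\ell})$. For $i,j\ge1$, let the cell $(i,j)$ perform the update at $a=\ell+j-i$ with cost $2W-2\sigma(x_i,y_j)$. Process the cells in any order in which each comes after its left and upper neighbours. When $(i,j)$ is processed, the positions $a-1,a,a+1$ hold the values at $(i,j-1)$, $(i-1,j-1)$ and $(i-1,j)$. So the updates evaluate \eqref{eq:phi} and end with the bottom and right borders. The kernel of this sequence is the \emph{kernel of the block}. It depends only on the scores $\sigma(x_i,y_j)$ inside the block.

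An integer function $F$ on $\{0,\dots,p\}^2$ is a \emph{counting function} if there is a multiset of points of $\{0,\dots,p\}^2$ such that $F(i,k)$ is the number of its points $(i',k')$ with $i'\le i$ and $k'\le k$. By taking differences, this holds exactly when $F\ge0$, $F$ is nondecreasing in both arguments and $-F$ is Monge. The multiset is unique and has $F(p,p)$ points.

The end positions are never updated, so $\K_T(0,0)=\K_T(p,p)=0$. By Lemma~\ref{lem:kernel}, $W(i+k)-\K_T(i,k)$ is a counting function with $2Wp$ points. We call their lexicographically sorted list the \emph{code} of the kernel. It has $\mathcal{O}(p\log p)$ bits.

\begin{lemma}\label{lem:merge}
The following tasks have synchronous circuits of size $\ell\polylog\ell$ and depth $\polylog\ell$:
\begin{enumerate}
\item Given the codes of the four quadrants of a $2\ell\times2\ell$ block, compute the code of the block.
\item Given the code of an $\ell\times\ell$ block with update sequence $T$ and the consecutive differences of a smooth vector $v$ with $v_0=0$, compute $Tv$.
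\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pram}, it suffices to give PRAM algorithms. All indices range over $\{0,\dots,p\}$ with $p=\mathcal{O}(\ell)$. We call a function \emph{accessible} if one processor can evaluate it in time $\polylog\ell$.

For a counting function $F$ with at most $\mu=\mathcal{O}(\ell)$ points, $\mathcal{O}(\mu)$ processors can pass between the list of points and accessibility in time $\polylog\ell$. Given the list, they build a two-dimensional range tree. Conversely, if $F$ is accessible, processor $a\le F(p,p)$ finds the $a$-th point by two binary searches. It finds the least $i$ with $F(i,p)\ge a$, and then the least $k$ with $F(i-1,p)+F(i,k)-F(i-1,k)\ge a$, where $F(-1,\cdot)=0$.

Let $\K_1,\K_2$ be accessible smooth Monge matrices. We show how to make $\K_1\star\K_2$ accessible. For an interval $J$ with least element $j_0$, put
\[C_J(i,k)=\min_{j\in J}\big(\K_1(i,j)+\K_2(j,k)\big),\qquad F_J(i,k)=\K_1(i,j_0)+\K_2(j_0,k)-C_J(i,k).\]
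The matrix $C_J$ is Monge. Indeed, let $j$ be optimal for $(i,k+1)$ and $j'$ for $(i+1,k)$. Use $\min(j,j')$ for $(i,k)$ and $\max(j,j')$ for $(i+1,k+1)$. The required inequality follows from the Monge property of $\K_2$ if $j\le j'$, and from that of $\K_1$ otherwise.

Further, $F_J$ is the maximum over $j\in J$ of
\[\big(\K_1(i,j_0)-\K_1(i,j)\big)+\big(\K_2(j_0,k)-\K_2(j,k)\big).\]
Each of these expressions is nondecreasing in $i$ and $k$ and is at most $2W|J|$. The one for $j=j_0$ is zero. So $F_J$ is a counting function with at most $2W|J|$ points.

We compute the lists of these points bottom-up in a balanced binary tree of intervals. In a leaf, $F_J=0$. In an inner node, $C_J$ is the minimum of the matrices of the two children, which can be evaluated from their range trees. So $F_J$ is accessible, and we compute its own list and range tree. Each level takes $\mathcal{O}(\ell)$ processors and time $\polylog\ell$. At the root, $C_J=\K_1\star\K_2$.

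For task 1, process the quadrants in the order upper left, upper right, lower left, lower right. Each acts on a window $[\alpha,\alpha+2\ell]$ of the positions $0,\dots,4\ell$, where $\alpha=\ell,2\ell,0,\ell$ respectively. Let $\K$ be the kernel of the quadrant and let $i'$ be the position of the window nearest to $i$. On the window, $\lambda_i=W|i-i'|+\lambda_{i'}$. The kernel of the same updates on the whole vector is thus $W|i-i'|+\K(i'-\alpha,k-\alpha)$ for $k$ in the window, and $W|i-k|$ elsewhere. It is therefore accessible. We perform three products and list the points of the code.

For task 2, recover $v$ by prefix sums. The matrix $\K_1(i,j)=v_j$ is smooth and Monge, and every row of $\K_1\star\K_T$ equals $Tv$. \qed
\end{proof}

\subsection{Alignment circuits}\label{section:main}

\begin{theorem}\label{th:main}
Let $\varepsilon>0$ and consider a fixed or an equality scoring scheme. The alignment score of two strings of length $n$ is computed by a synchronous circuit of size $\mathcal{O}(n^2/\log^{1-\varepsilon}n)$ and depth $\polylog n$, which can be generated in polynomial time. If $n$ is a power of two, the same bounds hold for computing the code of the whole $n\times n$ table.
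\end{theorem}
\begin{proof}
We may assume that $n$ is a large power of two. Let $b$ be the greatest power of two not exceeding $\log n/(\log\log n)^4$. Cut each string into $K=n/b$ pieces of length $b$. Every pair $(x',y')$ of a piece of $x$ and a piece of $y$ determines a block, whose code has $\mathcal{O}(b\log b)$ bits.

We first shrink the alphabet by a family of $q$ maps, with $q$ odd. For a fixed scheme, $q=1$ and the map is the identity. For an equality scheme with $\beta$-bit symbols, we take reduction modulo each of the first $q=2\beta b^2+1$ primes, leaving $\bot$ unchanged. At most $\beta b^2$ primes divide a nonzero difference between a symbol of $x'$ and a symbol of $y'$. So in both cases, for every pair $(x',y')$, more than half of the maps preserve all scores in the block, and hence its code. Both $q$ and the sizes of the reduced alphabets are $\polylog n$.

Fix one bit position of the code. Let $(\pi,\alpha)$ range over all pairs of a map $\pi$ and a string $\alpha$ of length $b$ over its reduced alphabet. Define
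\begin{align*}
U[x',(\pi,\alpha)]&=[\pi(x')=\alpha],\\
V[(\pi,\alpha),y']&=\text{the chosen bit of the code of the block }(\alpha,\pi(y')).
\end{align*}
Then $(UV)[x',y']$ is the number of maps for which the bit equals $1$ in the reduced block. This number is determined by its residue modulo $m=q+2$. It exceeds $q/2$ exactly when the true bit is $1$. After padding with zeros, the inner dimension is $2^N$ with $N=\mathcal{O}(b\log\log n)$. Hence $N\log^2N=\mathcal{O}(\log n/\log\log n)$, and Theorem~\ref{th:product} applies.

The circuit consists of three synchronous phases connected in series.

In the \emph{first phase}, we compute $U$ and $V$ for all bit positions. They have $n^{1+o(1)}$ entries in total. Each entry is a polynomial-time function of $\polylog n$ bits, so it has a circuit of size $\polylog n$. By Lemma~\ref{lem:sync}, this phase has size $n^{1+o(1)}$.

In the \emph{second phase}, we compute the $\mathcal{O}(b\log b)$ products by parallel copies of the circuit from Theorem~\ref{th:product}, with exponent $\varepsilon/2$. We then compare every entry with $q/2$. This gives the codes of all $b\times b$ blocks. The size is
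\[\mathcal{O}\Big(b\log b\cdot\frac{n^2}{b^2}\cdot N^{\varepsilon/2}\log^4m\Big)\le\frac{n^2(\log\log n)^{\mathcal{O}(1)}}{\log^{1-\varepsilon/2}n}=\mathcal{O}\Big(\frac{n^2}{\log^{1-\varepsilon}n}\Big).\]

In the \emph{third phase}, for $\ell=b,2b,\dots,n/2$, we merge the blocks of side $\ell$ in groups of four by Lemma~\ref{lem:merge}. The size is
\[\sum_\ell\Big(\frac n\ell\Big)^2\ell\polylog\ell=\frac{n^2\polylog b}{b},\]
which is within the same bound.

Each phase has depth $\polylog n$, and the result is the code of the kernel $\K$ of the whole table. The left and top borders of $\Phi$ form the vector $\lambda_n$, so $\Phi(n,n)=\K(n,n)$. Therefore $2H(n,n)=2Wn-\K(n,n)$ is the number of points of the code with both coordinates at most $n$. We count them with $n\polylog n$ further gates. \qed
\end{proof}

\subsection{Alignment on the PCRAM}\label{section:pcram}
In this section the scoring scheme is fixed, $0<\varepsilon<1$, and we use $k=\min(G\log^{1-\varepsilon}G,\ I^2)$.

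A \emph{tile circuit} of side $\ell$, where $\ell$ is a power of two, receives two strings of length $\ell$ and the consecutive differences of a smooth vector on the left and top borders of their block. It outputs the consecutive differences on the bottom and right borders, and the sum of those on the bottom border. It has $\mathcal{O}(\ell)$ inputs and outputs.

\begin{corollary}\label{cor:tile}
For a fixed scoring scheme, there are synchronous tile circuits of size $\mathcal{O}(\ell^2/\log^{1-\varepsilon}\ell)$ and depth $\polylog\ell$, which can be generated in polynomial time.
\end{corollary}
\begin{proof}
Compute the code of the block by Theorem~\ref{th:main}, while delaying the differences by $\ell\polylog\ell$ identity gates. Then apply task 2 of Lemma~\ref{lem:merge} and take the required differences. \qed
\end{proof}

\begin{theorem}\label{th:pcram}
For every fixed scoring scheme and $0<\varepsilon<1$, there is a constant $c$ such that if $cw^2\le k\le n^2$, the alignment score can be computed on the PCRAM in time $\mathcal{O}(n^2/k+\polylog k)$.
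\end{theorem}
\begin{proof}
Choose a power of two $\ell=\Theta(\sqrt k)$ such that $\ell\le n$ and the tile circuit of side $\ell$ fits into $G$ gates and $I$ pins. For large $c$ we have $\ell\ge w$, so $\ell$ symbols or differences occupy a whole number of words. Pad the strings so that $n$ is a multiple of $\ell$. The padding and the outer borders of tiles are periodic patterns, which can be prepared by $\mathcal{O}(\log\ell)$ doubling steps.

Cut the table into $(n/\ell)^2$ tiles and process them by antidiagonals. For each tile, we assemble the input by $\mathcal{O}(1)$ copies and start the circuit. The tiles of one antidiagonal are independent, so we wait for the circuit only once per antidiagonal. At the end, $\Phi(n,n)$ is $Wn$ plus the sums reported by the bottom row of tiles. The total time is
\[\mathcal{O}\big((n/\ell)^2+(n/\ell)\polylog\ell\big)=\mathcal{O}(n^2/k+\polylog k).\]
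\qed
\end{proof}

In particular, if $cw^2\le G\le I^2/\log I$ and the strings are long enough, the accelerator processes $\Omega(G\log^{1-\varepsilon}G)$ cells per step. This is asymptotically more than the number of its gates.

\section{Limits of the Speedup}\label{section:limits}
We do not prove a lower bound. We show instead that tile circuits which save a higher power of the logarithm than the first would also give a faster word-RAM algorithm.

\begin{theorem}\label{th:limit}
Let $\gamma\ge0$ be a constant. Suppose that a fixed scoring scheme has tile circuits of size $\mathcal{O}(\ell^2/\log^\gamma\ell)$, not necessarily synchronous, which can be generated in polynomial time. Then its alignment score can be computed on the word-RAM with $\log n\le w\le\sqrt n$ in time $\mathcal{O}(n^2/(w\log^\gamma n))$.
\end{theorem}
\begin{proof}
Take a power of two $\ell=n^{\Theta(1)}$ such that $\ell\le\sqrt n$ and the tile circuit can be generated in time $\mathcal{O}(n)$. We process the tiles in bands of $w$ rows. Bit position $a$ of each word serves row $a$ of the band, and in round $\tau$ it works on tile $\tau-a$ of this row. One word operation per gate evaluates the circuit on all these tiles at once.

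After a round, right borders stay in their bit positions. Bottom borders and pieces of $y$ move to the next position by a shift. The first row reads them from memory, the last row writes its bottom border to memory, and idle positions are masked. This takes $\mathcal{O}(\ell)$ further operations per round. There are $\mathcal{O}(n/(\ell w))$ bands with $\mathcal{O}(n/\ell+w)=\mathcal{O}(n/\ell)$ rounds each, which gives the bound. \qed
\end{proof}

For $w=\Theta(\log n)$, any $\gamma>1$ would beat the $\mathcal{O}(n^2/\log^2n)$ bound of Masek and Paterson, which is to our knowledge still the best known for edit distance and LCS over a fixed alphabet. Corollary~\ref{cor:tile} achieves every $\gamma<1$.

\section{Open Problems}
Our construction depends on the short codes of Monge kernels. It does not cover all dynamic programs with constant upper-left dependency (CULD) in the sense of \cite{HKT}, nor affine gap costs.

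\begin{open}[General dynamic programs]
Does every CULD dynamic program on an $n\times n$ grid, with a fixed rule and $\mathcal{O}(1)$ bits per cell and per input symbol, have circuits of size $o(n^2)$ for computing its last row?
\end{open}

\begin{open}[Beyond one logarithm]
Are there circuits of size $\mathcal{O}(n^2/\log^\gamma n)$ for the edit distance of binary strings, for some $\gamma>1$?
\end{open}

\end{document}
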